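# Conditional Stochastic Optimization with One Sample per Context and Single-Decision Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional stochastic optimization (CSO) minimizes a nonlinear function of a conditional expectation. Known guarantees need either repeated samples at each context, or a model of how the conditional expectation varies with the decision. Is CSO solvable when neither is available?

We show that convex CSO is, and we determine the minimax rate. The function class only has to contain one function: the Lagrange multiplier at the (regularized) optimum. For $\mu$-strongly convex problems, an outer function of smoothness $p\in[1,2]$ and a class of size $M$, the minimax excess risk has order
$$\min\Big\{1,\Big(\frac1{\mu^2n}+\frac1\mu\Big(\frac{\log M}{n}\Big)^{p/2}\Big)^{p/2}\Big\},$$
whatever the dimension. Without curvature the risk stays bounded away from zero. Regularization then gives the rates $n^{-1/6}$ (Lipschitz) and $n^{-1/3}$ (smooth), and both are optimal. If the outer function has a Lipschitz Hessian, a balancing step improves the strongly convex rate to $1/n+(\log M/n)^2$, with no model for the derivative of the conditional expectation.

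## 1 Introduction

Many learning objectives apply a nonlinear function to a conditional mean:
$$F(\theta)=\mathbb E[h(\theta,Z)]+\mathbb E[f(m(\theta,X))],\qquad m(\theta,x)=\mathbb E[g(\theta,Z)\mid X=x].\tag{1}$$
Examples include learning for the worst-case subpopulation (Duchi et al., 2023), instrumental variable regression, and penalties for constraints that should hold at every context. Minimizing (1) is called conditional stochastic optimization (Hu et al., 2020a). Its central difficulty is double sampling: one observation at a context gives no unbiased estimate of $f(m(\theta,x))$.

The literature gets around this with one of two assumptions.

- **(Data) Conditional sampling:** the learner can draw many observations at the same context.
- **(Function approximation) Completeness:** a class of limited capacity represents $m(\theta,\cdot)$, or the corresponding dual function, for *every* decision $\theta$.

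The first fails when a context is a person who is observed once. The second asks for a correct model of each bad decision as well as the good one. It may nevertheless look necessary. A restricted dual class only gives a lower bound on $F$, so a bad decision can appear good. This is the objection that Duchi et al. (2023) raise against such relaxations. We therefore ask:

<p align="center"><b><i>Can CSO be solved from one sample per context, with a class that is correct at a single decision?</i></b></p>

We settle this question for convex problems, with matching upper and lower bounds. Our starting point is an idea that Zhan et al. (2022) used to remove Bellman-completeness from offline reinforcement learning (RL). A saddle point survives restriction to any class containing it, and strong convexity converts a small Lagrangian gap into a small distance. Our main guarantee (Theorem 1) needs only the multiplier at the optimum, and does not depend on the dimension of the decision or the context. We add four results (see Table 1).

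1. Section 4.2 allows misspecified classes and inexact optimization.
2. Section 4.3 proves that Theorem 1 is optimal jointly in the sample size, the curvature and the class size.
3. Section 4.4 shows that one more derivative of $f$ makes the class size a second-order effect.
4. Section 4.5 treats $T$ nested conditional expectations from independent sample paths, at a cost polynomial in $T$.

**Table 1.** Assumptions and guarantees. Here $n$ is the total number of observations and $M$ is the class size. Dependence on the curvature is omitted.

| Method | Samples per context | What must be modeled | Guarantee |
|---|---|---|---|
| Nested and multilevel sampling (Hu et al., 2020a,b, 2021) | many | nothing | as fast as $\tilde O(1/n)$ |
| Dual embedding (Dai et al., 2017) | one | dual optimum, **all** $\theta$ | $n^{-1/2}$ |
| Functional model (Ruszczyński and Yang, 2024) | one | $m(\theta,\cdot)$, **all** $\theta$ | stationarity, nonconvex allowed |
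| Orthogonal scores (El Khoury et al., 2026) | one | $m$ **and** $\nabla_\theta m$ | root-$n$ gradient estimates |
| Theorem 1, smooth and strongly convex | one | one multiplier | $\log M/n$ |
| Corollary 1, smooth and convex | one | one regularized multiplier | $n^{-1/3}+(\log M/n)^{1/2}$ |
| Corollary 1, Lipschitz and convex | one | one regularized multiplier | $(\log M/n)^{1/6}$ |
| Theorem 4, Lipschitz Hessian and strongly convex | one | $m$ at the optimum | $1/n+(\log M/n)^2$ |

### 1.1 Related works

**Single-sample CSO.** The saddle-point formulation we use is due to Dai et al. (2017). Ruszczyński and Yang (2024) track $m(\theta,\cdot)$ with a parametric model as $\theta$ moves. For worst-case subpopulations, Duchi et al. (2023) assume Lipschitz conditional risks, and their rates deteriorate with the dimension of $X$. El Khoury et al. (2026) obtain parametric rates in a related bilevel problem, under product-rate conditions on estimates of the conditional mean and of its derivative in $\theta$. We know of no earlier minimax analysis of (1) under realizability at one decision.

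**Realizability without completeness.** Huang and Jiang (2022) adapted the argument of Zhan et al. (2022) to off-policy function estimation. Bennett et al. (2023) used the same principle for instrumental variables. These works treat linear conditional-moment constraints, use uniform convergence over the primal class, and obtain $n^{-1/4}$ rates in norm.

**Techniques.** Lemma 1 combines that argument with gradient concentration at a single point, a standard device for strongly convex programs (e.g., Milz, 2023). Lemma 2 is an offset bound in the spirit of Liang et al. (2015). Our lower bounds hide signs in contexts that never repeat, much as Foster et al. (2022) hide a set of states. They also use the classical mixture method (Ingster and Suslina, 2003). Section 4.4 builds on debiasing by balancing weights (Javanmard and Montanari, 2014; Athey et al., 2018; Hirshberg and Wager, 2021). The additional ingredient there is Lemma 5, which keeps the debiased gradient strongly monotone in any dimension.

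## 2 Preliminaries

**The problem.** The decision set $\Theta$ is a closed convex subset of the unit ball of $\mathbb R^d$. The context $X$ is a function of the observation $Z$. The real-valued function $h$, the $\mathbb R^k$-valued function $g$, and $f:\mathbb R^k\to\mathbb R$ are known. The learner sees i.i.d. observations $Z_1,\dots,Z_n$ and outputs $\hat\theta\in\Theta$. Its excess risk is $F(\hat\theta)-F^*$, where $F^*=\min_\Theta F$.

The following two assumptions are in force throughout.

**Assumption 1 (Convexity).** Each $h(\cdot,z)$ is $\mu$-strongly convex, where $\mu\in[0,1]$, and $f$ is convex. Either $g(\cdot,z)$ is affine, or its coordinates are convex and $f$ is coordinatewise nondecreasing.

Let $f^*$ be the convex conjugate of $f$. In both cases, $\langle y,g(\cdot,z)\rangle$ is convex whenever $f^*(y)<\infty$.

**Assumption 2 (Regularity).** There are $p\in[1,2]$ and $L\ge2$ such that:

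- $h$ and $g$ are continuously differentiable in $\theta$, with $\|\nabla h\|,\|g\|,\|\nabla g\|\le L$. Between $\theta$ and $\theta'$, each gradient changes by at most $L\|\theta-\theta'\|^{p-1}$.
- If $\|w\|\le L$ and $y\in\partial f(w)$, then $\|y\|\le L$ and
$$f(w+v)\le f(w)+\langle y,v\rangle+L\|v\|^p\quad\text{for all }v.\tag{2}$$

Thus $p=1$ covers Lipschitz $f$, and $p=2$ covers smooth $f$. No regularity in $x$ is assumed.

**Notation.** Norms are Euclidean for vectors and Frobenius for matrices. We write $\langle\psi,\psi'\rangle_n=\frac1n\sum_i\langle\psi_i,\psi'_i\rangle$ for the empirical inner product, and $\|\cdot\|_n$ for its norm. The constant $C$ is polynomial in $L$, and $c>0$ is universal.

## 3 Algorithm: RDE

Fix $\alpha\in[0,1]$ and let $\lambda=\mu+\alpha$.

> **Problem (Regularized CSO).** Minimize $F_\alpha(\theta)=F(\theta)+\frac\alpha2\|\theta\|^2$ over $\Theta$.

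For a function $u$ of the context with values in $\{f^*<\infty\}$, define
$$\ell(\theta,u;Z)=h(\theta,Z)+\tfrac\alpha2\|\theta\|^2+\langle u(X),g(\theta,Z)\rangle-f^*(u(X)).$$
Let $\mathcal L(\theta,u)$ be its expectation and $\hat{\mathcal L}(\theta,u)$ its sample mean. Both are $\lambda$-strongly convex in $\theta$. Fenchel's inequality gives $\mathcal L(\theta,u)\le F_\alpha(\theta)$.

We call $(\theta_\alpha,u_\alpha)$ a *saddle point*, and $u_\alpha$ a *multiplier*, if
$$u_\alpha(x)\in\partial f(m(\theta_\alpha,x))\ \text{ for all }x,\qquad\theta_\alpha\in\arg\min_{\theta\in\Theta}\mathcal L(\theta,u_\alpha).\tag{3}$$
Then $\mathcal L(\theta_\alpha,u_\alpha)=F_\alpha(\theta_\alpha)=\min F_\alpha$. When $p>1$, any minimizer $\theta_\alpha$ of $F_\alpha$ satisfies (3) with $u_\alpha=\nabla f(m(\theta_\alpha,\cdot))$.

Given a class $\mathcal U$, the **R**egularized **D**ual **E**mbedding estimator is
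$$\textbf{RDE:}\qquad\hat\theta\in\arg\min_{\theta\in\Theta}\ \sup_{u\in\mathcal U}\hat{\mathcal L}(\theta,u).\tag{4}$$
This is the objective of Dai et al. (2017) with a ridge term. The outer minimization is convex for every $\mathcal U$.

**Why is curvature needed?** When $\lambda=0$, even exact knowledge of the multiplier can be useless.

**Example 1.** Let $\Theta=[-1,1]$, $h=0$ and $g=Y-A\theta$, where $A,Y\in\{\pm1\}$. Each of many contexts carries a hidden sign $\sigma(x)$. Given $x$, the pair $(A,Y)$ has probability mass $\frac14\big(1+\sigma(x)(A+tY)/2\big)$, where $t\in\{\pm1\}$ is unknown.

Then $m(\theta,x)=\sigma(x)(t-\theta)/2$. For $f(w)=w^2/2$ we get $F(\theta)=(\theta-t)^2/8$, and the multiplier is $0$ for both values of $t$. Now draw the signs at random. Until a context repeats, the pairs $(A,Y)$ are independent and uniform, whatever $t$ is. So no method can find $t$.

## 4 Main results

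### 4.1 Sample-efficiency with single-decision realizability

**Assumption 3 (Realizability).** $\mathcal U$ contains a multiplier $u_\alpha$.

**Assumption 4 (Capacity).** Either $|\mathcal U|\le M$ with $M\ge2$, in which case we set $\kappa=\log M$, or $\mathcal U$ lies in a linear space of dimension $\kappa\ge1$.

**Definition 1.** The statistical error is
$$\mathcal E_n(\lambda)=\frac1{\lambda^2n}+\frac1\lambda\Big(\frac\kappa n\Big)^{p/2},\qquad\mathcal E_n(0)=\infty.$$

**Theorem 1 (Excess risk of RDE).** Let $\lambda>0$. Under Assumptions 1–4,
$$\mathbb EF(\hat\theta)-F^*\le\frac\alpha2+C\min\{1,\mathcal E_n(\lambda)^{p/2}\}.$$

The proof is in Section 5.

**Remark 1 (Strongly convex problems).** If $\mu>0$, take $\alpha=0$. For smooth $f$, it suffices to know $M$ regression functions that include $m(\theta_0,\cdot)$, the conditional mean at the true optimum, and to compose them with $\nabla f$. The excess risk is then $O\big(\frac1{\mu^2n}+\frac{\log M}{\mu n}\big)$. The dependence on $n$ is that of ordinary stochastic optimization.

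**Corollary 1 (Convex problems).** Let $\mu=0$, and suppose Assumptions 1–4 hold for
$$\alpha=\alpha_n:=\min\Big\{1,\ n^{-\frac p{2p+2}}+(\kappa/n)^{\frac{p^2}{2p+4}}\Big\}.$$
Then $\mathbb EF(\hat\theta)-F^*\le C\alpha_n$.

*Proof.* We have $\mathcal E_n(\alpha)^{p/2}\le(\alpha\sqrt n)^{-p}+\alpha^{-p/2}(\kappa/n)^{p^2/4}$. If $\alpha_n<1$, each term is at most $\alpha_n$ at $\alpha=\alpha_n$. ∎

**Remark 2 (Worst-case subpopulations).** Consider a bounded, convex, continuously differentiable and Lipschitz loss. Its worst average over subpopulations of mass at least $q$ defined by $X$ is
$$\min_\eta\ \eta+q^{-1}\mathbb E\big(\mathbb E[\mathrm{loss}\mid X]-\eta\big)_+.$$
Including $\eta$ in the decision and rescaling gives an instance of (1) with $p=1$. Up to ties, the multiplier is $q^{-1}$ times the indicator of the contexts where the regularized optimum has conditional loss above its threshold.

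Suppose this multiplier is one of $M$ candidates. Then training against those candidates is $O((\log M/n)^{1/6})$-optimal against *all* measurable subpopulations.

### 4.2 Misspecified classes and inexact optimization

Let $(\theta_\alpha,u_\alpha)$ be a saddle point, with $u_\alpha$ possibly outside $\mathcal U$. For any $\bar u\in\mathcal U$ bounded by $L$, put
$$\epsilon_1=\mathcal L(\theta_\alpha,u_\alpha)-\mathcal L(\theta_\alpha,\bar u),\qquad\epsilon_2=\mathbb E\|\bar u(X)-u_\alpha(X)\|.$$
Both errors concern the single decision $\theta_\alpha$.

**Theorem 2 (Robust version of Theorem 1).** Let $\lambda>0$, and let $\hat\theta$ minimize (4) to accuracy $\epsilon_{\rm opt}$. Under Assumptions 1, 2 and 4, the bound of Theorem 1 holds with $\mathcal E_n(\lambda)$ replaced by
$$\mathcal E'=\mathcal E_n(\lambda)+\frac{\epsilon_1+\epsilon_{\rm opt}}\lambda+\frac{\epsilon_2^2}{\lambda^2}.$$

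### 4.3 Matching lower bounds

**Theorem 3 (Minimax optimality).** Fix $p\in[1,2]$, $n\ge1$, $M\ge2$, and $\mu,\alpha\in[0,1]$ with $\mu\alpha=0$. There is a problem with $d=k=1$, $L=2$, $f(w)=w_+^p/p$ and $|\mathcal U|\le M$ that has the following property. For every estimator, some distribution satisfying Assumptions 1–3 gives
$$\mathbb EF(\hat\theta)-F^*\ge c\min\{1,\ \alpha+\mathcal E_n(\lambda)^{p/2}\},\qquad\kappa=\log M.$$
This holds even if the estimator knows the law of $X$.

*Proof.* See Appendix B. ∎

Every term in Theorem 1 is therefore necessary, and no other choice of $\alpha$ improves Corollary 1. For fixed $M$, the optimal exponent for convex problems is $\frac{p^2}{2p+4}$ when $p\le\sqrt2$, and $\frac p{2p+2}$ when $p\ge\sqrt2$. Below $\sqrt2$ the bottleneck is identifying the multiplier. Above $\sqrt2$ the rate is the same as if the multiplier were known.

### 4.4 Second-order dependence on the class via balancing

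Theorem 3 shows that the term $\log M/n$ is unavoidable for the squared hinge. We now show that it can be squared when $f$ has one more derivative.

**Assumption 5.** We have $p=2$. On the ball of radius $L$, the Hessian $\nabla^2f$ exists, and in operator norm it is bounded by $L$ and $L$-Lipschitz. A known class $\mathcal M$ of at most $M$ functions, each bounded by $L$, contains $m^*:=m(\theta_\alpha,\cdot)$. Here $M\ge2$.

The usual debiasing step needs $\nabla_\theta m$, which cannot be estimated under this assumption. We replace it by weights that imitate it only on differences of members of $\mathcal M$.

The algorithm **RDE-Bal** uses three independent samples of size $n$. It also uses a radius $r=C_0\sqrt{\log(M/\delta)/n}$, where $C_0$ is a sufficiently large polynomial in $L$ and $1/\lambda$.

1. On the first sample, run RDE with $\mathcal U=\nabla f\circ\mathcal M$ to get $\hat\theta$. Let $\hat m$ minimize $\|g(\hat\theta,\cdot)-m'\|_n$ over $m'\in\mathcal M$. Set $\mathcal M_0=\{m'\in\mathcal M:\|m'-\hat m\|_n\le r\}$, and define
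$$\Gamma(x)=\nabla^2f(\hat m(x))^{1/2},\qquad\phi_{m'}=\Gamma\cdot(m'-\hat m),\qquad K(Z)=\Gamma(X)\nabla g(\hat\theta,Z).$$

2. For $m'\in\mathcal M_0$, let $v_{m'}$ be the mean of $K(Z)^\top\phi_{m'}(X)$ over the second sample.

3. Using only the contexts of the third sample, choose $W_1,\dots,W_n\in\mathbb R^{k\times d}$ to minimize the convex function $\|W\|_n^2+\lambda P(W)$, where
$$P(W)=r^{-4}\max_{m'\in\mathcal M_0}\Big\|\frac1n\sum_iW_i^\top\phi_{m'}(X_i)-v_{m'}\Big\|^2.$$

4. On the third sample, form
$$\Phi(\theta)=\nabla_\theta\hat{\mathcal L}(\theta,\nabla f\circ\hat m)+\frac1n\sum_iW_i^\top\Gamma(X_i)\big[g(\hat\theta,Z_i)+\nabla g(\hat\theta,Z_i)(\theta-\hat\theta)-\hat m(X_i)\big].$$
Output $\tilde\theta\in\Theta$ such that $\langle\Phi(\tilde\theta),\theta-\tilde\theta\rangle\ge0$ for all $\theta\in\Theta$.

Such a point exists because $\Phi$ is continuous and $\Theta$ is compact and convex.

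**Theorem 4 (Second-order rate).**

(a) Let $\lambda>0$ and $\delta\in(0,1)$. Under Assumptions 1, 2 and 5, with probability at least $1-\delta$,
$$F(\tilde\theta)-F^*\le\frac\alpha2+\mathrm{poly}(L,1/\lambda)\Big[\frac{\log(2/\delta)}n+\Big(\frac{\log(M/\delta)}n\Big)^2\Big].$$

(b) Let $\alpha=0$, $\mu\in(0,1]$ and $f(w)=w^2/2$. For every estimator using $n$ observations, there is an instance satisfying these assumptions on which, with probability at least $3/16$, the excess risk is at least
$$c\min\Big\{1,\ \frac1{\mu^2}\Big[\frac1n+\Big(\frac{\log M}n\Big)^2\Big]\Big\}.$$

*Proof.* Part (a) is proved in Appendix C, and part (b) in Appendix B. ∎

For fixed curvature, the rate $1/n$ is thus attainable exactly when $\log M=O(\sqrt n)$.

### 4.5 Deeper nesting

Let $X_1,\dots,X_T$ be functions of $Z$, with each $X_t$ a function of $X_{t+1}$. Let $g$ be scalar and convex in $\theta$. Let $f_1,\dots,f_T$ be convex, nondecreasing and $1$-Lipschitz, with $f_t(0)=0$, and suppose each satisfies (2). Define
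$$m_T(\theta)=\mathbb E[g(\theta,Z)\mid X_T],\qquad m_t(\theta)=\mathbb E[f_{t+1}(m_{t+1}(\theta))\mid X_t],$$
and $F(\theta)=\mathbb Eh(\theta,Z)+\mathbb Ef_1(m_1(\theta))$.

For $u=(u_1,\dots,u_T)$, put
$$G_{T+1}=g(\theta,Z),\qquad G_t=u_t(X_t)G_{t+1}-f_t^*(u_t(X_t)),\qquad\ell=h+\tfrac\alpha2\|\theta\|^2+G_1.$$
Multipliers are defined as in (3), with $u_{\alpha,t}\in\partial f_t(m_t(\theta_\alpha))$ for every $t$.

**Theorem 5 (Nested problems).** Suppose $\lambda>0$, and $\mathcal U$ has at most $M$ elements and contains a multiplier. Then RDE satisfies the bound of Theorem 1 with $CT^4$ in place of $C$.

*Proof.* See Appendix D. ∎

The data here are $n$ independent paths, so no scenario tree is needed.

## 5 Analysis for RDE (Theorems 1 and 2)

We prove Theorem 2. Theorem 1 is the case $\bar u=u_\alpha$ and $\epsilon_{\rm opt}=0$. Write
$$m^*=m(\theta_\alpha,\cdot),\qquad e_i=g(\theta_\alpha,Z_i)-m^*(X_i),\qquad\gamma=\nabla_\theta\mathcal L(\theta_\alpha,u_\alpha).$$
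By (3), $\langle\gamma,\theta-\theta_\alpha\rangle\ge0$ for all $\theta\in\Theta$.

### 5.1 Intuition: one multiplier excludes all distant decisions

The restricted objective may be far below $F_\alpha$ at most decisions. Under realizability, however, it lies above the strongly convex function $\mathcal L(\cdot,u_\alpha)$ and touches it at $\theta_\alpha$. This locates $\theta_\alpha$ without evaluating $F$ anywhere else.

**Lemma 1.** Let $\Delta=\hat\theta-\theta_\alpha$, $\zeta=\nabla_\theta\hat{\mathcal L}(\theta_\alpha,\bar u)-\gamma$, and $S=\sup_{u\in\mathcal U}\hat{\mathcal L}(\theta_\alpha,u)-\hat{\mathcal L}(\theta_\alpha,\bar u)$. Then
$$\langle\gamma,\Delta\rangle+\frac\lambda4\|\Delta\|^2\le S+\epsilon_{\rm opt}+\frac{\|\zeta\|^2}\lambda.$$

*Proof.* Strong convexity and the definition of $\hat\theta$ give
$$\hat{\mathcal L}(\theta_\alpha,\bar u)+\langle\gamma+\zeta,\Delta\rangle+\tfrac\lambda2\|\Delta\|^2\le\hat{\mathcal L}(\hat\theta,\bar u)\le\sup_u\hat{\mathcal L}(\hat\theta,u)\le\sup_u\hat{\mathcal L}(\theta_\alpha,u)+\epsilon_{\rm opt}.$$
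Now use $-\langle\zeta,\Delta\rangle\le\|\zeta\|^2/\lambda+\lambda\|\Delta\|^2/4$. ∎

Both $S$ and $\zeta$ are evaluated at the fixed point $\theta_\alpha$, so we need no uniform convergence over $\Theta$.

### 5.2 Preparation: noise at the optimum

**Lemma 2.** Given the contexts, let $e_1,\dots,e_n$ be independent and centered, with $\|e_i\|\le B$. For a class $\Psi$ of functions of the context, let
$$N=\sup_{\psi\in\Psi}\frac{(\langle\psi,e\rangle_n)_+}{\|\psi\|_n},\qquad 0/0:=0.$$

(a) Let $\psi\in\Psi$. If $D_i\ge\langle\psi(X_i),v\rangle-L\|v\|^p$ for all $i$ and $v$, then $\langle\psi,e\rangle_n-\frac1n\sum_iD_i\le LN^p$.

(b) If $|\Psi|\le M$, then $\Pr(N>s)\le M\exp(-ns^2/2B^2)$ and $\mathbb EN^2\le2B^2(1+\log M)/n$.

(c) If $\Psi$ lies in a linear space of dimension $\kappa'$, then $\mathbb EN^2\le B^2\kappa'/n$.

*Proof.* (a) If $\|\psi\|_n=0$, take $v=0$. Otherwise take $v_i=N\psi(X_i)/\|\psi\|_n$. Since $p\le2$, Jensen's inequality gives $\frac1n\sum_i\|v_i\|^p\le N^p$. Hence
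$$\frac1n\sum_iD_i\ge N\|\psi\|_n-LN^p\ge\langle\psi,e\rangle_n-LN^p.$$

(b) Apply Hoeffding's inequality given the contexts, take a union bound, and integrate the tail.

(c) Let $\Pi$ be the orthogonal projection in $\mathbb R^{nk}$ onto the span of the vectors $(\psi(X_i))_i$. Then $nN^2\le\|\Pi e\|^2$. The rank of $\Pi$ is at most $\kappa'$, and the conditional covariance of $e$ is at most $B^2I$. ∎

**Lemma 3.** For all $\theta\in\Theta$,
$$F(\theta)-F^*\le\frac\alpha2+\langle\gamma,\theta-\theta_\alpha\rangle+C\|\theta-\theta_\alpha\|^p.$$

*Proof.* Apply (2) with $w=m^*(x)$, $y=u_\alpha(x)$ and $v=m(\theta,x)-m^*(x)$, and take expectations. Since $\|v\|\le L\|\theta-\theta_\alpha\|$,
$$F_\alpha(\theta)\le\mathcal L(\theta,u_\alpha)+L^{1+p}\|\theta-\theta_\alpha\|^p.$$
The gradient of $\mathcal L(\cdot,u_\alpha)$ is $(p-1)$-Hölder with constant $C$. Therefore
$$\mathcal L(\theta,u_\alpha)\le F_\alpha(\theta_\alpha)+\langle\gamma,\theta-\theta_\alpha\rangle+C\|\theta-\theta_\alpha\|^p.$$
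Finally, $F\le F_\alpha$ and $F_\alpha(\theta_\alpha)\le F^*+\alpha/2$. ∎

### 5.3 Proof of Theorem 2

The function $F$ is $(L+L^2)$-Lipschitz, so the excess risk is always at most $C$. We may therefore assume $\mathcal E'\le1$.

**Bounding $S$.** For $u\in\mathcal U$, set $\psi=u-u_\alpha$ and
$$D_i=f^*(u(X_i))+f(m^*(X_i))-\langle u(X_i),m^*(X_i)\rangle.$$
Since $f^*(u_\alpha)=\langle u_\alpha,m^*\rangle-f(m^*)$,
$$\hat{\mathcal L}(\theta_\alpha,u)-\hat{\mathcal L}(\theta_\alpha,u_\alpha)=\langle\psi,e\rangle_n-\frac1n\sum_iD_i.$$
For any $v$, we have $f^*(u)\ge\langle u,m^*+v\rangle-f(m^*+v)$. Together with (2), this gives $D_i\ge\langle\psi(X_i),v\rangle-L\|v\|^p$.

Apply Lemma 2 with $B=2L$ and $\Psi=\mathcal U-u_\alpha$, taking $\kappa'=\kappa+1$ in the linear case. We obtain
$$\mathbb ES\le L(\mathbb EN^2)^{p/2}+\epsilon_1\le C(\kappa/n)^{p/2}+\epsilon_1.$$

**Bounding $\zeta$.** The vector $\zeta$ is a mean of i.i.d. bounded vectors, and $\|\mathbb E\zeta\|\le L\epsilon_2$. Hence $\mathbb E\|\zeta\|^2\le C/n+L^2\epsilon_2^2$.

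**Bounding the excess risk.** Both terms on the left side of Lemma 1 are nonnegative. So $\mathbb E\langle\gamma,\Delta\rangle\le C\lambda\mathcal E'$ and $\mathbb E\|\Delta\|^2\le C\mathcal E'$. Lemma 3 and Jensen's inequality give
$$\mathbb EF(\hat\theta)-F^*\le\frac\alpha2+C\lambda\mathcal E'+C\mathcal E'^{\,p/2}\le\frac\alpha2+C\mathcal E'^{\,p/2}.\qquad∎$$

## Appendix A Discussion

### A.1 The cost of a single sample

For quadratic $f$, two observations per context give unbiased gradients. Stochastic gradient descent then attains $O(1/(\mu n))$. Theorem 4(b) shows that one observation per context costs a further factor $1/\mu$. The proof shows that this is so even when the multiplier is known.

### A.2 Scope

Our results are for convex problems, and do not cover the nonconvex setting of Ruszczyński and Yang (2024). The rates in Corollary 1 are slower than the $n^{-1/2}$ available under completeness. Theorem 3 shows that this is forced by Assumption 3, but it does not rule out gains from other side information. We do not claim optimality for the power of $1/\lambda$ in Theorem 4(a), or for the power of $T$ in Theorem 5.

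## Appendix B Proofs of Theorems 3 and 4(b)

### B.1 A family of instances

Let $\Theta=[-1,1]$ and $Z=(X,A,Y,R)$, with $A,Y,R\in\{\pm1\}$. Put
$$h=\tfrac\mu2\theta^2-R\theta,\qquad g=Y-A\theta.$$
Assumptions 1 and 2 hold with $L=2$ for $f(w)=w_+^p/p$. They also hold for $f(w)=w^2/2$ with $p=2$.

The variable $R$ is independent of the rest and has mean $\beta$. Given $X=x$, the pair $(A,Y)$ has mass $\frac14(1+a(x)A+b(x)Y)$, where $|a|+|b|\le1$. Thus $m(\theta,x)=b(x)-a(x)\theta$.

There are two kinds of context, each with total probability $1/2$.

- A *visible* context is uniform on $\{\pm1\}^{M-1}$. We specify $a$ and $b$ on these contexts below.
- A *hidden* context $(j,\omega)$ is uniform on $\{1,\dots,8n^2\}\times\{\pm1\}$. Given signs $\sigma_j$ and an *anchor* $t\in[-1,1]$, set $a=\omega\sigma_j/2$ and $b=\omega\sigma_jt/2$.

On hidden contexts, $m(\theta,x)=\pm(t-\theta)/2$, with both signs equally likely. They therefore contribute at least $|\theta-t|^p/32$ to $F$.

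We will always arrange that $(t,u)$ is a saddle point for some $u$ that vanishes on hidden contexts. Since $f^*(0)=0$, Fenchel's inequality on the visible contexts then gives
$$F_\alpha(\theta)\ge\mathcal L(\theta,u)+\frac{|\theta-t|^p}{32}\ge F_\alpha(t)+\frac{|\theta-t|^p}{32}.$$
Consequently,
$$F(\theta)-F^*\ge\frac{|\theta-t|^p}{32}-\frac\alpha2.\tag{5}$$

Draw the $\sigma_j$ independently and uniformly. Some index $j$ repeats in the sample with probability at most $1/16$. Given contexts with no repeat, the pairs $(A,Y)$ at hidden contexts are independent and uniform. So the sample is within $1/16$ in total variation of an *idealized* sample, in which $a=b=0$ on hidden contexts.

**Lemma 4.** Consider a null instance with anchor $0$, and $J$ alternatives with a common anchor $\eta$. Let $\Lambda_v$ be the likelihood ratio of one idealized observation under alternative $v$ against the null. Suppose that, under the null,
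$$\mathbb E[\Lambda_v\Lambda_{v'}]=1+\chi\mathbf 1\{v=v'\},\qquad n\chi\le\log(J+1).$$
Then for every estimator there are an instance and signs $\sigma$ for which $|\hat\theta-t|\ge\eta/2$ with probability at least $3/16$.

*Proof.* For idealized samples, the $\chi^2$-divergence of the uniform mixture of alternatives from the null is $((1+\chi)^n-1)/J\le1$. Their total variation distance is thus at most $1/2$. For the actual samples, averaged over $\sigma$, it is at most $1/2+2/16=5/8$. The two error probabilities of the test $\mathbf 1\{\hat\theta\ge\eta/2\}$ therefore sum to at least $3/8$. ∎

If $\lambda=0$, take $\beta=0$, $a=b=0$ on visible contexts, $u=0$, and $\eta=1$. Then $\chi=0$, and Lemma 4 with (5) proves Theorem 3. From now on, $0<\lambda\le1$.

### B.2 Gradient noise

Set $a=b=0$ on visible contexts. The null has $\beta=0$. The single alternative has $\beta=\min\{\lambda,1/(2\sqrt n)\}$ and anchor $\eta=\beta/\lambda$.

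In both instances $m(t,\cdot)=0$, and $t$ minimizes $\mathcal L(\theta,0)=\lambda\theta^2/2-\beta\theta$. So $u=0$ is a multiplier. Lemma 4 applies with $\chi=\beta^2$, and
$$\eta^2\ge c\min\{1,\ 1/(\lambda^2n)\}.\tag{6}$$

### B.3 Uncertainty about the multiplier

Let $f(w)=w_+^p/p$ and $\beta=0$. Define
$$\tau=\min\Big\{\frac14,\ \sqrt{\frac{\log M}{2n}},\ \lambda^{1/p}\Big\},\qquad\eta=\sqrt{\frac{\tau^p}{64\lambda}},\qquad a_0=\frac\tau{16\eta},\qquad s=\frac{17\tau}{16}.$$
Then $\eta\le1/8$, $a_0=\frac12\sqrt\lambda\,\tau^{1-p/2}\le\frac12$, and $s\le\frac12$. All instances have $a=a_0$ on visible contexts.

The null has $b=0$ there, so $(0,0)$ is a saddle point.

Alternative $v\in\{1,\dots,M-1\}$ has $b(x)=sx_v$. At $\theta=\eta$, its conditional mean equals $\tau$ when $x_v=1$, and is negative when $x_v=-1$. So
$$u_v(x)=\tau^{p-1}\mathbf 1\{x\text{ is visible and }x_v=1\}$$
is a subgradient of $f$ at $m(\eta,x)$. Moreover,
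$$\partial_\theta\mathcal L(\eta,u_v)=\lambda\eta-\tfrac14a_0\tau^{p-1}=0.$$
Thus $(\eta,u_v)$ is a saddle point. We take $\mathcal U=\{0,u_1,\dots,u_{M-1}\}$, which also serves in B.2 and B.4.

On visible contexts, $\Lambda_v=1+sx_vY/(1+a_0A)$, and elsewhere $\Lambda_v=1$. The coordinates $x_v$ are orthonormal. Hence Lemma 4 applies with
$$\chi=\frac{s^2}{2(1-a_0^2)}\le\frac{\log M}n,$$
and
$$\eta^2\ge c\min\{1,\ \lambda^{-1}(\log M/n)^{p/2}\}.\tag{7}$$

By (5)–(7), the worst-case expected excess risk is at least
$$c\min\{1,\mathcal E_n(\lambda)^{p/2}\}-\alpha/2.\tag{8}$$
This proves Theorem 3 when $\alpha=0$.

### B.4 Regularization bias

Let $\mu=0$ and $\alpha>0$. Take $\beta=\min\{\alpha/2,2^{-10}\}$, anchor $t=\beta/\alpha\le1/2$, and $a=b=0$ on visible contexts.

Compare this instance with its idealized version, which is itself an admissible distribution. Both have the saddle point $(t,0)$. After averaging over $\sigma$, their samples are within $1/16$ in total variation.

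In the idealized version $F(\theta)=-\beta\theta$, so any $\theta\le3/4$ has excess risk at least $\beta/4$. In the original, any $\theta>3/4$ has excess risk at least
$$F(\theta)-F(t)\ge2^{-9}-\beta\ge\beta.$$
So the worst-case expected excess risk is at least $c\beta\ge c'\alpha$. A suitable weighted average of this bound and (8) completes the proof of Theorem 3. ∎

### B.5 The quadratic outer function

Let $f(w)=w^2/2$ and $\alpha=0$. The construction in B.2 applies unchanged, with $m^*=0$. It gives the term $1/(\mu^2n)$.

For the other term, take $\beta=0$ and $s^2=\min\{1/4,\log M/n\}$. On visible contexts, the null has $a=b=0$, and alternative $v$ has $a=b=sx_v$. Apart from the hidden contexts, the objective of each alternative is
$$\frac\mu2\theta^2+\frac{s^2}4(1-\theta)^2.$$
We place the anchor at its minimizer, $\eta=s^2/(2\mu+s^2)$.

The functions $m^*$ in these $M$ instances vanish on hidden contexts, so they do not depend on $\sigma$. Let them form $\mathcal M$. On visible contexts $\Lambda_v=1+sx_v(A+Y)$, so Lemma 4 applies with $\chi=s^2$. Since $\eta\ge c\min\{1,\log M/(\mu n)\}$, inequality (5) proves Theorem 4(b). ∎

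## Appendix C Proof of Theorem 4(a)

We use two inequalities for independent centered vectors $\xi_i$ in a Hilbert space (Pinelis, 1994).

- If $\|\xi_i\|\le b_i$, then $\Pr(\|\sum_i\xi_i\|\ge s)\le2\exp\big(-s^2/(2\sum_ib_i^2)\big)$.
- If $\|\xi_i\|\le b$ and $\sum_i\mathbb E\|\xi_i\|^2\le V$, then the same probability is at most $2\exp\big(-s^2/(2V+2bs/3)\big)$.

We call these the vector Hoeffding and vector Bernstein inequalities.

Write $\varepsilon_0=\sqrt{\log(2/\delta)/n}$ and $\varepsilon_M=\sqrt{\log(M/\delta)/n}$, so that $r=C_0\varepsilon_M$. In this appendix, $O(\cdot)$ hides polynomials in $L$ and $1/\lambda$. We use ten concentration events, each with failure probability at most $\delta/10$, and work on their intersection.

**Step 1: The pilot estimates.** The vector Hoeffding inequality gives $\|\zeta\|=O(\varepsilon_0)$. Lemma 2, applied as in Section 5.3, gives $S=O(\varepsilon_M^2)$. By Lemma 1, $\|\hat\theta-\theta_\alpha\|=O(\varepsilon_M)$.

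On the first sample, the definition of $\hat m$ gives
$$\|\hat m-m^*\|_n^2\le2\langle\hat m-m^*,g(\hat\theta,\cdot)-m^*\rangle_n\le2\|\hat m-m^*\|_n\big(N'+L\|\hat\theta-\theta_\alpha\|\big).$$
Here $N'$ is the quantity in Lemma 2 for $\Psi=\mathcal M-m^*$, so $N'=O(\varepsilon_M)$.

The scalar Bernstein inequality and a union bound give
$$\mathbb E\|m'-m''\|^2\le2\|m'-m''\|_n^2+O(\varepsilon_M^2)\quad\text{for all }m',m''\in\mathcal M.$$
None of these constants depends on $C_0$. For $C_0$ large enough, therefore,
$$\|\hat\theta-\theta_\alpha\|\le r,\qquad m^*\in\mathcal M_0,\qquad\mathbb E\|m'-\hat m\|^2\le3r^2\ \text{ for all }m'\in\mathcal M_0.\tag{9}$$
Here and below, we condition on the first sample.

**Step 2: The true derivative is balanced.** On the third sample, let $J_i=\mathbb E[K(Z_i)\mid X_i]$. Then $\|J_i\|^2\le L^3$.

Both $v_{m'}$ and $\frac1n\sum_iJ_i^\top\phi_{m'}(X_i)$ are means of bounded i.i.d. vectors with expectation $\mathbb E[K^\top\phi_{m'}]$. By (9), these vectors have second moment at most $Cr^2$. The vector Bernstein inequality and a union bound show that each mean deviates by at most $C(r\varepsilon_M+\varepsilon_M^2)$, for all $m'\in\mathcal M_0$. This is at most $r^2/2$ when $C_0$ is large. Hence $P(J)\le1$.

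**Step 3: Properties of the weights.** The weights $W$ need not be close to $J$. The next lemma shows that they cannot be strongly anticorrelated with $J$ in any direction.

**Lemma 5.** If $P(J)\le1$, then $\|W\|_n^2+\lambda P(W)\le L^3+\lambda$. Moreover, for every unit vector $\xi\in\mathbb R^d$,
$$\langle W\xi,J\xi\rangle_n\ge-\lambda/2.$$

*Proof.* The first claim follows by comparing $W$ with $J$.

For the second, let $W_i'=W_i+(J_i-W_i)\xi\xi^\top$. For a fixed $m'$, write $\rho(W)$ for the vector inside the norm in the definition of $P$. Then
$$\rho(W')=(I-\xi\xi^\top)\rho(W)+\xi\xi^\top\rho(J).$$
The two terms are orthogonal, so $P(W')\le P(W)+P(J)\le P(W)+1$.

By convexity, $P(W+s(W'-W))\le P(W)+s$ for $s\in[0,1]$. Optimality of $W$ now gives
$$0\le2s\langle W\xi,(J-W)\xi\rangle_n+s^2\|(J-W)\xi\|_n^2+\lambda s.$$
Divide by $2s$ and let $s\to0$. This yields $\langle W\xi,J\xi\rangle_n\ge\|W\xi\|_n^2-\lambda/2$. ∎

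**Step 4: $\Phi$ is strongly monotone.** The first term of $\Phi$ is the gradient of a $\lambda$-strongly convex function. The second is affine, with matrix $\frac1n\sum_iW_i^\top K(Z_i)$.

Condition also on the second sample and on the contexts of the third. This fixes $W$, and $\|W\|_n=O(1)$ by Lemma 5. By the vector Hoeffding inequality, the matrix above is within $O(\varepsilon_0)$ of $\frac1n\sum_iW_i^\top J_i$.

If this bound exceeds $\lambda/4$, the theorem is trivial, because the excess risk is at most $C$. Otherwise, Lemma 5 gives
$$\langle\Phi(\theta)-\Phi(\theta'),\theta-\theta'\rangle\ge\tfrac\lambda4\|\theta-\theta'\|^2\quad\text{for all }\theta,\theta'\in\Theta.\tag{10}$$

**Step 5: $\Phi$ is accurate at $\theta_\alpha$.** We have $\Phi(\theta_\alpha)-\gamma=T_1+\dots+T_5$, where
$$\begin{aligned}
T_1&=\nabla_\theta\hat{\mathcal L}(\theta_\alpha,u_\alpha)-\gamma,\\
T_2&=\tfrac1n\textstyle\sum_iW_i^\top\Gamma(X_i)e_i,\\
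T_3&=\tfrac1n\textstyle\sum_iW_i^\top\Gamma(X_i)\big[g(\hat\theta,Z_i)+\nabla g(\hat\theta,Z_i)(\theta_\alpha-\hat\theta)-g(\theta_\alpha,Z_i)\big],\\
T_4&=\tfrac1n\textstyle\sum_iW_i^\top\phi_{m^*}(X_i),\\
T_5&=\tfrac1n\textstyle\sum_i\nabla g(\theta_\alpha,Z_i)^\top\big[\nabla f(\hat m(X_i))-\nabla f(m^*(X_i))\big].
\end{aligned}$$
The vector Hoeffding inequality gives $T_1=O(\varepsilon_0)$ and, with the conditioning of Step 4, $T_2=O(\varepsilon_0)$. Taylor's theorem and (9) give $T_3=O(r^2)$.

Since $m^*\in\mathcal M_0$ and $P(W)=O(1)$, Step 2 gives
$$T_4=v_{m^*}+O(r^2)=\mathbb E[K^\top\phi_{m^*}]+O(r^2).$$

The term $T_5$ is within $O(\varepsilon_0)$ of its expectation given the first sample. To evaluate that expectation, use
$$\nabla f(m^*)-\nabla f(\hat m)=\Gamma\phi_{m^*}+O(\|m^*-\hat m\|^2),\qquad\nabla g(\theta_\alpha,\cdot)=\nabla g(\hat\theta,\cdot)+O(r).$$
With (9), these give $T_5=-\mathbb E[K^\top\phi_{m^*}]+O(\varepsilon_0+r^2)$.

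The leading terms of $T_4$ and $T_5$ cancel, so
$$\|\Phi(\theta_\alpha)-\gamma\|=O(\varepsilon_0+\varepsilon_M^2).$$

**Step 6: Conclusion.** Let $\Delta=\tilde\theta-\theta_\alpha$. The definition of $\tilde\theta$ gives $\langle\Phi(\tilde\theta),\Delta\rangle\le0$. By (10), $\langle\Phi(\theta_\alpha),\Delta\rangle+\frac\lambda4\|\Delta\|^2\le0$. Hence
$$\langle\gamma,\Delta\rangle+\frac\lambda8\|\Delta\|^2\le\frac2\lambda\|\Phi(\theta_\alpha)-\gamma\|^2=O(\varepsilon_0^2+\varepsilon_M^4).$$
Lemma 3 with $p=2$ finishes the proof. ∎

## Appendix D Proof of Theorem 5

Each $f_t^*$ is finite only within $[0,1]$, so $w_t:=u_1\cdots u_t\in[0,1]$. Set $w_0=1$. The variable $G_1$ equals $w_Tg$ plus a term that does not involve $\theta$. So Lemma 1 and the bound on $\zeta$ hold as before.

Each $m_t$ is bounded by $L$ and is $L$-Lipschitz in $\theta$. Backward induction with Fenchel's inequality gives $\mathcal L\le F_\alpha$, with equality at the saddle point. It remains to bound $S$ and to extend Lemma 3.

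**Bounding $S$.** Let $\bar u_t$, $\bar m_t$ and $\bar G_t$ denote values at the saddle point. Put $e_t=\bar G_{t+1}-\bar m_t$, so that $\bar G_t=f_t(\bar m_t)+\bar u_te_t$. Backward induction gives $\mathbb E[e_t\mid X_t]=0$ and $|e_t|\le2L(T-t+1)$.

For any $u$, let $D_t=f_t^*(u_t)+f_t(\bar m_t)-u_t\bar m_t$. At $\theta_\alpha$,
$$G_t-\bar G_t=u_t(G_{t+1}-\bar G_{t+1})+(u_t-\bar u_t)e_t-D_t.$$
Unrolling this recursion gives
$$G_1-\bar G_1=\sum_{t=1}^T(\psi_te_t-w_{t-1}D_t),\qquad\psi_t=w_{t-1}(u_t-\bar u_t).$$
Here $\psi_t$ is a function of $X_t$. As in Section 5.3, and because $w_{t-1}\le1$, we have $w_{t-1}D_t\ge\psi_tv-L|v|^p$ for all $v$.

Apply Lemma 2 to each $t$ separately, with context $X_t$ and $B=2LT$. This gives $\mathbb ES\le CT^{1+p}(\kappa/n)^{p/2}$.

**Extending Lemma 3.** By (2),
$$f_t(m_t(\theta))\le\bar u_tm_t(\theta)-f_t^*(\bar u_t)+L^{1+p}\|\theta-\theta_\alpha\|^p.$$
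Since $0\le\bar u_t\le1$, backward induction yields
$$F_\alpha(\theta)\le\mathcal L(\theta,u_\alpha)+TL^{1+p}\|\theta-\theta_\alpha\|^p.$$
So Lemma 3 holds with $CT$ in place of $C$.

If $\mathcal E_n(\lambda)\le1$, the argument of Section 5.3 now bounds the expected excess risk by
$$\frac\alpha2+CT^{1+p}\mathcal E_n(\lambda)+CT\big(T^{1+p}\mathcal E_n(\lambda)\big)^{p/2}\le\frac\alpha2+CT^4\mathcal E_n(\lambda)^{p/2}.$$
Otherwise the claim holds because $F$ is $2L$-Lipschitz. ∎
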